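# A NOTE ON THE SIZE OF PARAMETRIC MODELS IN BAYESIAN INFERENCE

Claude

*Autonomous unpublished manuscript*

We ask how large a model must be if it is fixed before the data are seen and must reproduce the posterior of a nonparametric prior, within Prohorov distance ε, at all sample sizes, with prior predictive probability at least 1 − ε. Densities on [0, 1] are compared through their distribution functions, and the model may use densities outside the support of the prior. For every nontrivial convex class of densities bounded above and away from zero, we find the logarithm of the number of support points needed in the worst case, up to constant factors as ε → 0. It is the entropy bound familiar from density estimation, evaluated at the single sample size $\varepsilon^{-2}\log(1/\varepsilon)$. Dividing by $\log(1/\varepsilon)$ gives the number of real parameters, under a Lipschitz condition on the parametrization.

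*AMS subject classifications.* Primary 62C10; secondary 62G07, 41A46.

*Key words and phrases.* Approximation of priors, parametric models, Prohorov metric, metric entropy, sign patterns.

## 0. Introduction

Suppose that a statistician's beliefs about an unknown density are described by a nonparametric prior $P$, and that a simpler prior $\hat P$ is to be used in its place. Krasker (1984) proposed to judge $\hat P$ solely by the Prohorov distance between the two posteriors. He showed that closeness of the priors does not control this distance, and gave a further condition under which it does. His $\hat P$ is chosen after the observation is known, and his result does not say how elaborate it has to be.

In practice a model is usually written down first and then updated as data arrive. Can one finite model serve at all sample sizes? If so, how large must it be? The difficulty is that a finite model is almost always misspecified. Its posterior eventually settles on the members nearest to the true density in Kullback–Leibler divergence (Berk, 1966), and these need not be near in the weak topology. One might try a model that is dense in a strong metric, but for a class as simple as the bounded densities no finite model has that property.

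We will see that for priors on uniformly bounded densities on $[0,1]$ a finite model nevertheless exists, with a size that depends only on the bound and on the accuracy $\varepsilon$. Our main result gives the exact order of the logarithm of the worst-case size for every nontrivial convex class $Z$ of densities bounded above and away from zero. The order is

$$\inf_{\delta>0}\{\log M(\delta)+n\delta^2\}\quad\text{at}\quad n=\varepsilon^{-2}\log(1/\varepsilon),$$

where $M(\delta)$ is the $L^2$ covering number of $Z$. Thus a question posed in the weak topology is answered by an entropy in a strong metric, at a resolution that can be much coarser than $\varepsilon$. We also treat the class of bounded Lipschitz densities suggested by Krasker, whose members may vanish. On $[0,1]$, and for a large enough Lipschitz constant, the order is $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$. A model whose weights may depend on the data needs only $\varepsilon^{-1/2}$.

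Earlier studies have addressed neighboring questions. Dalal and Hall (1980) and Diaconis and Ylvisaker (1985) show that convenient families of priors are dense, while Owhadi, Scovel and Sullivan (2015) show how badly posteriors can behave in a neighborhood of a given prior. Nguyen et al. (2024) bound the error of finite approximations to completely random measures. The closest quantitative results concern importance sampling (Agapiou et al., 2017; Chatterjee and Diaconis, 2018; González, Elvira and Míguez, 2026) and the approximation of marginal distributions (Han and Verdú, 1993). There the required number of points is governed by the information in the data, which typically grows without bound with the sample size. The lower bounds concern a particular sampler, or the marginal law rather than the posterior. Our upper bound does not involve the sample size, and our lower bound applies to every choice of support points and weights. The entropy expression is the one used by Yang and Barron (1999) to determine minimax rates.

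## I. Formal setup and notation

Let $\Omega$ be the set of probability densities on $[0,1]$, and write $f(B)=\int_B f$. We give $\Omega$ the Kolmogorov metric

$$d(f,g)=\sup_t|f([0,t])-g([0,t])|,$$

which induces weak convergence. Its Borel sets are the same as those of the $L^1$ metric, and we use versions of the densities that are jointly measurable in $(f,x)$. For $B\subset\Omega$ let $B^r=\{g:d(g,B)\le r\}$. The Prohorov metric is

$$\pi(P,Q)=\inf\{r>0:P(B)\le Q(B^r)+r\text{ for all Borel }B\}.$$

Under $\Pr_f$ the observations $X_1,X_2,\dots$ are independent with density $f$. Under $\Pr_P$ a density $\omega$ is drawn from $P$ and the observations then follow $\Pr_\omega$. We write $f^n=\prod_{i\le n}f(X_i)$ for the likelihood and $F_n$ for the empirical distribution. The posterior is $P_n(df)\propto f^nP(df)$, with $P_0=P$. If a posterior $\hat P_n$ is undefined because its denominator vanishes, we set $\pi(\hat P_n,P_n)=1$.

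For a Borel set $Z$ of uniformly bounded densities, let $M(\delta)\le\infty$ be the least number of $L^2$ balls of radius $\delta$, centered in $Z$, that cover $Z$. Put

$$R(n)=\inf_{\delta>0}\{\log M(\delta)+n\delta^2\},\qquad n_\varepsilon=\lceil\varepsilon^{-2}\log(1/\varepsilon)\rceil. \tag{1.1}$$

The function $R$ is finite and nondecreasing, and $R(\lambda n)\le\lambda R(n)$ for $\lambda\ge1$. By Hellinger distance we mean $\|\sqrt f-\sqrt g\|_2$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\varepsilon$.

## II. Priors and posteriors

Call $\hat P$ an *$\varepsilon$-substitute* for $P$ if

$$\Pr\nolimits_P\{\pi(\hat P_n,P_n)\le\varepsilon\text{ for all }n\ge0\}\ge1-\varepsilon. \tag{2.1}$$

The statistician is then confident in advance that the substitution will not matter, whenever sampling stops. Let $N(P,\varepsilon)$ be the least number of atoms of a finitely supported $\varepsilon$-substitute.

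We allow the atoms to be anywhere in $\Omega$, and the following example shows why. Let $r_0,r_1,\dots$ be the Rademacher functions, with $r_0=1$ on $[0,1/2]$ and $r_0=-1$ elsewhere. Let $P$ put mass $1/2$ on the uniform density and mass $1/(2M)$ on each of

$$\omega_j=(1+r_0/4)(1+r_j/2),\qquad j=1,\dots,M.$$

Each $\omega_j$ is at distance at least $1/8$ from the uniform density. For $l\ne j$,

$$\int\omega_j\log\omega_l\le\log(17/16)+\tfrac12\log(3/4)<0.$$

Suppose that $\varepsilon<1/8$ and that $\hat P$ is an $\varepsilon$-substitute carried by the support of $P$. Taking $n=0$ shows that $\hat P$ charges the uniform density. If it omits $\omega_j$, then under $\Pr_{\omega_j}$ its posterior converges to the point mass at the uniform density, while the true posterior converges to the point mass at $\omega_j$. Hence $\hat P$ has at least $(1-2\varepsilon)M$ atoms.

Here $M$ is arbitrary, although all the densities lie between $3/8$ and $15/8$. No method that selects points from the support of the prior, importance sampling included, can therefore give a size bound that depends only on $\varepsilon$ and the bounds on the densities. A small model has to contain some densities that the statistician believes to be impossible.

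## III. The size of an adequate model

We make two assumptions about the Borel set $Z\subset\Omega$.

(B1) For some $K>1$, every $f\in Z$ satisfies $1/K\le f\le K$.

(B2) $Z$ is convex and has more than one element.

Our main result is the following.

**PROPOSITION 1.** *Assume* (B1) *and* (B2). *There are constants $c,C,\varepsilon_0>0$, depending only on $Z$, with the following properties.*

(a) *Every prior $P$ on $Z$ satisfies $\log N(P,\varepsilon)\le CR(n_\varepsilon)$ for all $\varepsilon\le\varepsilon_0$.*

(b) *There is a prior $P$ on $Z$ such that $\log N(P,\varepsilon)\ge cR(n_\varepsilon)$ for all $\varepsilon\le\varepsilon_0$. Indeed, for each such $\varepsilon$ there is one sample size $n\le n_\varepsilon$ such that every finitely supported $\hat P$ with $\Pr_P\{\pi(\hat P_n,P_n)>\varepsilon\}\le\varepsilon$ has at least $\exp\{cR(n_\varepsilon)\}$ atoms.*

On the logarithmic scale, then, serving all sample sizes at once costs only a constant factor more than serving the hardest one, announced in advance. In the following examples the first and third classes do not satisfy (B1).

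**COROLLARY 1.** *As $\varepsilon\to0$, $\sup_P\log N(P,\varepsilon)$ has the order shown in the middle numerical column, the supremum being over priors on the class. In each case a single prior attains this order.*

| Class of densities on $[0,1]$ | $\varepsilon$-entropy in $d$ | $\sup_P\log N(P,\varepsilon)$ | Hellinger $\varepsilon$-entropy |
|---|---|---|---|
| (i) Bounded by $K$, where $K>1$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\infty$ |
| (ii) Values in $[1/K,K]$ and Hölder norm of order $\beta>0$ at most $K$, where $K>1$ | $\varepsilon^{-1/(\beta+1)}$ | $\{\varepsilon^{-2}\log(1/\varepsilon)\}^{1/(2\beta+1)}$ | $\varepsilon^{-1/\beta}$ |
| (iii) Bounded by $K$ and $K$-Lipschitz, where $K\ge10$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{-2}$ |

The other two columns give, for comparison, the orders of the logarithms of the covering numbers (see Kolmogorov and Tikhomirov, 1961). A net in $d$ suffices if $\hat P$ may depend on the data: move the true posterior to a net of positive densities, and divide by the likelihood. In every row, fixing the model in advance costs a strictly larger power of $1/\varepsilon$, but a strictly smaller one than Hellinger approximation.

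To count real parameters one needs some regularity, since a single unrestricted parameter can index any finite set. Let $k(P,\varepsilon)$ be the least $k\ge1$ for which $P$ has an $\varepsilon$-substitute obtained by placing an arbitrary prior on a family of positive densities $\{g_\theta:\theta\in[0,1]^k\}$ with

$$\|\log g_\theta-\log g_{\theta'}\|_\infty\le\varepsilon^{-3}\|\theta-\theta'\|_\infty. \tag{3.1}$$

**COROLLARY 2.** *Under* (B1) *and* (B2), *$\sup_Pk(P,\varepsilon)$ is of exact order $R(n_\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$, the supremum being over priors on $Z$.*

These are worst-case statements, and a particular prior may have much smaller substitutes. Our substitutes generally have atoms outside $Z$. We do not know whether this can be avoided at the same cost when $Z$ is convex.

The results follow from two bounds that do not require the densities in $Z$ to be bounded away from zero. They are proved in Sections IV and V.

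**PROPOSITION 2.** *Let $Z$ be a Borel set of densities bounded by $K>1$. Suppose that $f_1,\dots,f_M$ are positive densities, that $\rho\ge0$, and that $\min_i\int\omega^2/f_i\le e^\rho$ for every $\omega\in Z$. Then for every prior $P$ on $Z$ and every $\varepsilon\le\varepsilon_0(K)$,*

$$\log N(P,\varepsilon)\le C\{\log M+n_\varepsilon\rho+\log(1/\varepsilon)\},$$

*where $C$ depends only on $K$.*

**PROPOSITION 3.** *Let $Z$ be a Borel set of densities bounded by $K$. Suppose that $Z_0\subset Z$ is nonempty, that $h$ is not almost everywhere zero, and that $f+th\in Z$ whenever $f\in Z_0$ and $|t|\le2$. Let*

$$D(n)=\sup\min\{\log M,\;n\delta^2\},$$

*where the supremum is over sets of $M\ge2$ densities in $Z_0$ with pairwise Hellinger distances at least $\delta$, and is zero if there are none. Then there are a prior $P$ on $Z$ and $c>0$ with the following property. For each small $\varepsilon$ there is an $n\le n_\varepsilon$ such that every $\hat P$ with $N$ atoms and $\Pr_P\{\pi(\hat P_n,P_n)>\varepsilon\}\le\varepsilon$ satisfies*

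$$\log N\ge c\{D(n_\varepsilon)+\log(1/\varepsilon)\}.$$

**PROOF OF PROPOSITION 1.** If $\omega,f\in Z$ and $\|\omega-f\|_2\le\delta$, then

$$\int\omega^2/f=1+\int(\omega-f)^2/f\le1+K\delta^2.$$

Proposition 2 therefore gives $\log N(P,\varepsilon)\le C\{R(n_\varepsilon)+\log(1/\varepsilon)\}$. Since $Z$ contains a segment, $M(\delta)\ge c/\delta$. Treating $\delta\le n^{-1/4}$ and $\delta>n^{-1/4}$ separately, we get $R(n)\ge\frac15\log n$ for large $n$. This proves (a).

For (b), choose distinct $g_0,g_1\in Z$, and let $h=(g_1-g_0)/8$ and $Z_0=\{f/2+(g_0+g_1)/4:f\in Z\}$. By convexity these satisfy the hypotheses of Proposition 3. With $\delta^2=R(n)/(2n)$, (1.1) gives $\log M(\delta)\ge R(n)/2$. Hence $Z$ contains at least $e^{R(n)/2}$ points that are $\delta$-separated in $L^2$. Their images in $Z_0$ are at Hellinger distances at least $\delta/(4\sqrt K)$, so $D(n)\ge R(n)/(32K)$. □

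**PROOF OF COROLLARY 1.** For (i), the upper bound is Proposition 2 with $M=1$, $f_1=1$ and $\rho=\log K$. The subclass satisfying (B1) has $M(\delta)=\infty$ for small $\delta$, so its $R(n)$ is of order $n$, and Proposition 1(b) gives the lower bound. For (ii), $\log M(\delta)$ is of order $\delta^{-1/\beta}$, so $R(n)$ is of order $n^{1/(2\beta+1)}$.

For (iii), take a $\tau$-net $\{g_i\}\subset Z$ in the supremum norm with $\log M\le C/\tau$, and put $f_i=(g_i+\tau)/(1+\tau)$. Each $\omega\in Z$ is at most $(1+\tau)f_i$ for some $i$, so Proposition 2 applies with $\rho=\tau$. The choice $\tau=n_\varepsilon^{-1/2}$ gives the upper bound.

For the lower bound, divide $[1/2,1]$ into $k$ pairs of intervals of length $1/(4k)$. On one interval of each pair place a tent of slope $\pm1$, which has mass $1/(64k^2)$. Add $\lambda(1/2-x)_+$, with $\lambda=8-1/(8k)$, to obtain a density. Let $Z_0$ consist of these densities for all $k$. Let $h$ be a nonzero 1-Lipschitz function of integral zero that vanishes outside $(0,1/4)$. The hypotheses of Proposition 3 hold. By the Varshamov–Gilbert bound, for $k\ge8$ there are at least $2^{k/8}$ choices of tents, any two of which differ in at least $k/8$ pairs. Their squared Hellinger distances are at least $1/(256k)$. Taking $k=\lceil\sqrt n\rceil$ gives $D(n)\ge c\sqrt n$. □

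**PROOF OF COROLLARY 2.** We note at the end of Section IV that, under (B1), the $N$ atoms $\hat g_\nu$ constructed there satisfy $|\log\hat g_\nu|\le C/\varepsilon$. Let $q=\lceil1/\varepsilon\rceil$ and $k=\lceil\log N/\log q\rceil$. Assign the atoms to distinct points $\theta_\nu$ of $\{1/q,\dots,1\}^k$, and let $g_\theta$ be the density proportional to

$$\exp\Big\{\sum_\nu(1-2q\|\theta-\theta_\nu\|_\infty)_+\log\hat g_\nu\Big\}.$$

At most one summand is nonzero at any $\theta$. Thus $g_{\theta_\nu}=\hat g_\nu$, and $\log g_\theta$ has Lipschitz constant at most $C\varepsilon^{-2}$. This gives the upper bound.

Conversely, take an $\varepsilon$-substitute for the prior of Proposition 1(b) that satisfies (3.1), and round $\theta$ to a grid of mesh $\varepsilon^7$. Each density moves by at most $\varepsilon^4$ in $d$. For $n\le n_\varepsilon\le\varepsilon^{-3}$ each log-likelihood changes by at most $\varepsilon$, so the posterior of $\theta$ changes by at most $2\varepsilon$ in total variation. The posterior on $\Omega$ therefore moves by at most $2\varepsilon$ in $\pi$. The rounded prior has at most $(2\varepsilon^{-7})^k$ atoms. Proposition 1(b), applied with $3\varepsilon$, gives $k\log(2\varepsilon^{-7})\ge cR(n_{3\varepsilon})\ge cR(n_\varepsilon)$. □

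## IV. Construction of the model

A sample from the prior handles sample sizes up to a multiple of $n_\varepsilon$. For larger samples we attach to each atom a tree of small exponential tilts, with very little prior weight. An atom that is far from the empirical distribution is then beaten by one of its children. Takeuchi and Barron (2024) enlarge parametric families by lightly weighted tilts in order to attain minimax regret. Repeated tilting to fit a class of tests is the multiplicative-weights idea used by Trevisan, Tulsiani and Vadhan (2009), among others.

The obstacle is that a finite tree has leaves, and nothing beats them. We therefore multiply each atom by an oscillating factor whose amplitude grows with depth. This factor leaves the relevant values of the distribution function unchanged but lowers the likelihood. The loss in one generation is less than the gain from a useful tilt, while the accumulated loss is enough to disqualify the leaves.

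**PROOF OF PROPOSITION 2.** The choice $M=1$, $f_1=1$, $\rho=\log K$ is always available, so we may assume that $\rho\le\log K$ and $\log M\le n_\varepsilon\log K$. Put

$$\eta=\varepsilon/10,\qquad\gamma=\eta^6,\qquad m=\lceil K/\eta\rceil,\qquad n_0=\lceil20\eta^{-2}\log(1/\eta)\rceil.$$

Throughout, $\eta$ is small in terms of $K$; in particular $m\le\eta^{-2}$. Let $A_i=[0,i/m]$ for $1\le i\le m$, and write $|f-g|_*=\max_i|f(A_i)-g(A_i)|$. Monotonicity of distribution functions and Hoeffding's inequality give, for $\omega\in Z$ and $g\in\Omega$,

$$d(\omega,g)\le|\omega-g|_*+\eta,\qquad\Pr\nolimits_\omega\{|F_n-\omega|_*>\eta\}\le2me^{-2n\eta^2}. \tag{4.1}$$

*Step 1: a partition.* Let $B_i=\{\omega\in Z:\int\omega^2/f_i\le e^\rho\}$. For $\omega\in B_i$, let $E_\omega=\{|F_{n_0}-\omega|_*\le\eta\}$. By (4.1) and the Cauchy–Schwarz inequality,

$$1/4\le\Pr\nolimits_\omega(E_\omega)^2\le e^{n_0\rho}\Pr\nolimits_{f_i}(E_\omega).$$

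Points more than $2\eta$ apart in $|\cdot|_*$ have disjoint events $E_\omega$, so $B_i$ contains at most $4e^{n_0\rho}$ such points. Hence $Z$ can be partitioned into $L\le4Me^{n_0\rho}$ Borel cells $C_1,\dots,C_L$, each contained in some $B_i$ and of $d$-diameter at most $5\eta$. Put $C_0=\Omega\setminus Z$.

*Step 2: the roots.* Let $Q$ be the empirical measure of $r=\lceil Le^{n_0\rho}\gamma^{-2}\rceil$ independent draws from $P$. If $C_l\subset B_i$, a variance bound followed by the Cauchy–Schwarz inequality gives

$$E\int\Big|\int_{C_l}\omega^{n_0}(x)\,(Q-P)(d\omega)\Big|\,dx\le\Big\{\frac1r\int_{C_l}\int\frac{\omega^{n_0}(x)^2}{f_i^{n_0}(x)}\,dx\,P(d\omega)\Big\}^{1/2}\le\Big\{\frac{P(C_l)e^{n_0\rho}}r\Big\}^{1/2}.$$

The sum of these bounds over $l$ is at most $\gamma$. We may therefore fix $Q$ so that the joint laws of $X_1,\dots,X_{n_0}$ and the cell containing $\omega$, under $\Pr_Q$ and $\Pr_P$, are within $\gamma$ in $L^1$. Let $Q_0=(1-\gamma)Q+\gamma U$, where $U$ is uniform on $f_1,\dots,f_M$.

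*Step 3: the trees.* Define

$$\rho'=\rho+n_0^{-1}\log(2M\eta^{-9}),\qquad J=\lceil144+(6\rho'+36\rho'^2)\eta^{-2}\rceil,\qquad b_j=\eta\sqrt j.$$

Then $\rho'\le C$, so $J\le C(1+\rho'\eta^{-2})$. We have $\log\cosh b\ge\frac13\min(b,b^2)$ for $b\ge0$. Since $b_J\ge12\eta$ and $\eta\le1/12$,

$$\log\cosh b_J-2\eta b_J\ge\tfrac16\min(b_J,b_J^2)\ge\rho'. \tag{4.2}$$

For $v=(i,\sigma)$, with $1\le i\le m$ and $\sigma=\pm1$, let $T_vg$ be the density proportional to $g\exp(\sigma\eta1_{A_i})$. By Hoeffding's lemma the normalizing constant is at most $\exp\{\sigma\eta g(A_i)+\eta^2/8\}$. Therefore

$$(T_vg)^n\ge g^n\exp\{n\eta\sigma(F_n(A_i)-g(A_i))-n\eta^2/8\}. \tag{4.3}$$

A *node* of depth $j\le J$ is a list $\nu=(f;v_1,\dots,v_j)$ in which $f$ is an atom of $Q_0$. Its children are obtained by appending one more $v$. Nodes of depth $J$ are *leaves*. Put

$$g_\nu=T_{v_j}\cdots T_{v_1}f,\qquad w_\nu=\kappa\,Q_0\{f\}\,(\gamma/2m)^j,$$

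where $\kappa=(\sum_{j=0}^J\gamma^j)^{-1}\ge1-\gamma$. The weights $w_\nu$ sum to one.

By separability, finitely many $L^1$ balls of radius $\eta$ carry $P$-mass at least $1-\eta$. The theorem of Hobby and Rice (1965) states that, given finitely many integrable functions on $[0,1]$, some step function with values $\pm1$ is orthogonal to all of them. Choose such a function $u$, orthogonal to the centers of these balls and to all the functions $g_\nu1_{A_i}$. Then

$$P\Big\{\omega:\Big|\int\omega u\Big|\le\eta\Big\}\ge1-\eta. \tag{4.4}$$

For $\nu$ of depth $j$, define

$$\hat g_\nu=g_\nu\,e^{b_ju}/\cosh b_j=g_\nu(1+u\tanh b_j).$$

This is a density, and $\hat g_\nu(A_i)=g_\nu(A_i)$ for every $i$. With $\bar u_n=n^{-1}\sum_{i\le n}u(X_i)$,

$$\hat g_\nu^n=g_\nu^n\exp\{n(b_j\bar u_n-\log\cosh b_j)\}. \tag{4.5}$$

Our model is $\hat P=\sum_\nu w_\nu\delta_{\hat g_\nu}$. It has at most $(r+M)(2m)^{J+1}$ atoms. Since

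$$J\log(2m)\le C\{\log(1/\eta)+n_0\rho'\}$$

and $n_0\le Cn_\varepsilon$, this number obeys the asserted bound. It remains to verify (2.1).

*Step 4: sample sizes $n\le n_0$.* We have $\hat P\ge(1-2\gamma)Q$. Hence the joint laws of the cell and $X_1,\dots,X_n$ under $\Pr_{\hat P}$ and $\Pr_P$ are within $5\gamma$ in $L^1$. Any two joint densities satisfy

$$p(x)\,|p(l\mid x)-q(l\mid x)|\le|p(l,x)-q(l,x)|+q(l\mid x)\,|p(x)-q(x)|.$$

It follows that $\Delta_n=\sum_{l=0}^L|\hat P_n(C_l)-P_n(C_l)|$ has expectation at most $10\gamma$ under $\Pr_P$. Outside an event of probability $10\gamma(n_0+1)/\eta\le\eta$, therefore, $\Delta_n\le\eta$ for all $n\le n_0$. Covering a Borel set $B\subset Z$ by the cells that it meets, we then get $P_n(B)\le\hat P_n(B^{5\eta})+\eta$. Thus $\pi(\hat P_n,P_n)\le5\eta$.

*Step 5: sample sizes $n\ge n_0$.* Let $i(\omega)$ be the first index with $\omega\in B_i$. We claim that, with $\Pr_P$-probability at least $1-4\eta$, the following hold for all $n\ge n_0$:

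$$|\bar u_n|\le2\eta,\qquad P_n\{f:|f-F_n|_*>\eta\}\le\eta, \tag{4.6}$$

$$f_{i(\omega)}^n\ge\eta e^{-n\rho}\omega^n,\qquad\sum_{\text{leaves}}w_\nu g_\nu^n\le\omega^n/\eta. \tag{4.7}$$

The posterior probability in (4.6) has expectation $\Pr_P\{|\omega-F_n|_*>\eta\}$. By (4.1), (4.4), and the inequalities of Hoeffding and Markov, (4.6) fails with probability at most

$$\eta+\sum_{n\ge n_0}\big(2e^{-n\eta^2/2}+2m\eta^{-1}e^{-2n\eta^2}\big)\le2\eta.$$

Given $\omega$, both $e^{-n\rho}\omega^n/f_{i(\omega)}^n$ and $\sum_{\text{leaves}}w_\nu g_\nu^n/\omega^n$ are nonnegative supermartingales with initial value at most one. By the maximal inequality, each ever exceeds $1/\eta$ with probability at most $\eta$. This proves the claim.

Assume (4.6) and (4.7). The root $f_{i(\omega)}$ has prior weight at least $\gamma/(2M)$. By (4.2), (4.5) and (4.7), the total posterior weight of the leaves is at most

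$$\frac{2M}{\gamma\eta^2}\,e^{-n(\rho'-\rho)}\le\eta.$$

Now let $\nu$ be a node of depth $j<J$ with $|\hat g_\nu-F_n|_*>4\eta$. Choose $v=(i,\sigma)$ with $\sigma(F_n(A_i)-g_\nu(A_i))>4\eta$, and let $\nu'$ be the corresponding child. We have $b_{j+1}-b_j\le\eta$ and, since $\tanh b\le b$,

$$\log\cosh b_{j+1}-\log\cosh b_j\le(b_{j+1}^2-b_j^2)/2=\eta^2/2.$$

Thus (4.3), (4.5) and (4.6) give

$$\hat g_{\nu'}^n\ge\hat g_\nu^n\exp\{n\eta^2(4-\tfrac18-2-\tfrac12)\}\ge\hat g_\nu^ne^{n\eta^2}.$$

Different nodes have different children, and $w_{\nu'}/w_\nu=\gamma/2m$. The total posterior weight of all such $\nu$ is therefore at most $(2m/\gamma)e^{-n\eta^2}\le\eta$.

We conclude that $\hat P_n$ gives mass at least $1-2\eta$ to $\{g:|g-F_n|_*\le4\eta\}$. By (4.6), $P_n$ gives mass at least $1-\eta$ to $\{f\in Z:|f-F_n|_*\le\eta\}$. By (4.1), every point of the first set is within $6\eta$ of every point of the second. Hence $\pi(\hat P_n,P_n)\le6\eta$. The exceptional events of Steps 4 and 5 have total probability at most $5\eta<\varepsilon$. □

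If the roots lie between $1/K$ and $K$, as they do in the proof of Proposition 1, then $|\log\hat g_\nu|\le\log K+J\eta+2b_J\le C/\varepsilon$. This is the bound used in Corollary 2.

## V. The lower bound

We build a prior in which the data identify one of $M$ densities, and the posterior then reveals a sign attached to that density. A substitute must be able to recover most of the $M$ signs, and we show that a small model cannot.

The counting argument is the one used for sign patterns of matrices by Alon, Frankl and Rödl (1985), and of tensors by Malykhin (2020). It rests on the theorem of Warren (1968), in the following form (Goldberg and Jerrum, 1995). If $M\ge v$, then $M$ real polynomials of degree at most $p$ in $v$ variables realize at most $(8epM/v)^v$ sign vectors in $\{-1,0,1\}^M$. To apply this on a continuous sample space we use rejection sampling with shared randomness, as in Holenstein (2009).

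**LEMMA 1.** *Let $f_1,\dots,f_M$ be densities bounded by $K$, and let $n\ge1$. Put $L=\lceil K\log(100n)\rceil$, and suppose that $v=N(nL+1)\le M$. There are signs $s_1,\dots,s_M\in\{-1,1\}$ such that*

$$\frac1M\sum_j\Pr\nolimits_{f_j}\{\psi(X_1,\dots,X_n)=s_j\}\le0.51+\Big\{\frac v{2M}\log\frac{8e(n+1)M}v\Big\}^{1/2} \tag{5.1}$$

*for every $\psi$ of the form $\psi(x)=\operatorname{sign}\sum_{k\le N}c_k\prod_{i\le n}g_k(x_i)$, with real $c_k$ and Borel functions $g_k$.*

**PROOF.** Let $Y_{il}$ and $V_{il}$, for $i\le n$ and $l\ge1$, be independent and uniform on $[0,1]$. Put $X_i^j=Y_{il}$, where $l$ is the first index with $KV_{il}\le f_j(Y_{il})$. For each $j$, the vector $X^j$ is a sample of size $n$ from $f_j$. Call $j$ *exceptional* if one of its $n$ indices exceeds $L$. This has probability at most $n(1-1/K)^L\le0.01$.

Fix the array $(Y,V)$. For nonexceptional $j$, $\psi(X^j)$ is the sign of a polynomial of degree at most $n+1$ in the $v$ variables $c_k$ and $g_k(Y_{il})$, $l\le L$. Let $p_j=\psi(X^j)$ for such $j$, and $p_j=0$ otherwise. As $\psi$ varies, the vector $p$ takes at most $W=\{8e(n+1)M/v\}^v$ values.

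The fraction of $j$ with $\psi(X^j)=s_j$ is at most the fraction of exceptional $j$ plus

$$\frac12+\frac1{2M}\sum_jp_js_j.$$

If the $s_j$ are independent fair signs, the sub-Gaussian maximal inequality gives $E\max_p\sum_jp_js_j\le(2M\log W)^{1/2}$. Now average over the array. The supremum over $\psi$ of the left side of (5.1), averaged over $s$, is at most the right side. Some $s$ therefore satisfies (5.1) for all $\psi$. □

**LEMMA 2.** *Let $\int h=0$, and let $A=[0,t_0]$ satisfy $H=\int_Ah>0$. Let $\varepsilon$ be small in terms of $K$ and $H$, and put*

$$\tau=3\varepsilon/H,\qquad n=\lfloor\tau^{-2}\log(1/\varepsilon)/8\rfloor,\qquad c_0=H^2/1600.$$

*Suppose that the densities $f_1,\dots,f_M$ satisfy $|h|\le f_j\le K$ and $|f_j(A)-a|\le\varepsilon/10$ for some $a$. Suppose also that their pairwise Hellinger distances are at least $\delta$, and that $\log M\le c_0n_\varepsilon\delta^2$. Then there is a prior $P$ on the densities $f_j$ and $f_j\pm\tau h$ such that*

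$$\Pr\nolimits_P\{\pi(\hat P_n,P_n)>\varepsilon\}\ge1/3$$

*for every $\hat P$ with at most $\varepsilon^4M$ atoms.*

**PROOF.** We may assume that $M\ge\varepsilon^{-4}$. Since $H\le1$, we have $H^2n_\varepsilon/100\le n\le n_\varepsilon$. Thus $\log M\le n\delta^2/16$, which also implies $\delta\ge2\tau$.

Take the signs of Lemma 1 for $N=\lfloor\varepsilon^4M\rfloor$. Then $v/M\le\varepsilon$, so the right side of (5.1) is less than $0.6$. Let $P$ put mass $(1-\varepsilon^{1/4})/M$ on each $f_j$, and mass $\varepsilon^{1/4}/M$ on each $f_j+s_j\tau h$.

Let $E_j$ be the event that $f_j^n>0$ and

$$(f_j+s_j\tau h)^n\ge\varepsilon^{1/2}f_j^n,\qquad\sum_{l\ne j}\{f_l^n+(f_l+s_l\tau h)^n\}\le\varepsilon^2f_j^n. \tag{5.2}$$

We show that $\Pr_{f_j}(E_j)\to1$ uniformly as $\varepsilon\to0$. Integrating over $\{f_j>0\}$,

$$\int\frac{f_j^2}{f_j\pm\tau h}=1+\tau^2\int\frac{h^2}{f_j\pm\tau h}\le1+2\tau^2.$$

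By Markov's inequality, the first part of (5.2) fails with probability at most $\varepsilon^{1/2}e^{2n\tau^2}\le\varepsilon^{1/4}$.

Next, $f_l\pm\tau h$ is within Hellinger distance $\tau$ of $f_l$. Every density $g$ in the sum in (5.2) is therefore at distance at least $\delta/2$ from $f_j$, and so $E_{f_j}(g^n/f_j^n)^{1/2}\le e^{-n\delta^2/8}\le M^{-2}$. By subadditivity of the square root and Markov's inequality, the second part of (5.2) fails with probability at most $2/(M\varepsilon)\le2\varepsilon^3$.

On $E_j$ the true posterior gives mass at least $\varepsilon^{3/4}/2$ to $f_j+s_j\tau h$. It gives mass at most $2\varepsilon^2$ to the densities other than this one and $f_j$. For $\sigma=\pm1$ put

$$U_\sigma=\{g:\sigma(g(A)-a)\ge3\varepsilon/2\}.$$

The ball of radius $1.1\varepsilon$ about $f_j+s_j\tau h$ lies in $U_{s_j}$. The $1.1\varepsilon$-neighborhood of $U_{-s_j}$ contains neither this density nor $f_j$. Consequently, if $E_j$ occurs and $\pi(\hat P_n,P_n)\le\varepsilon$, then

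$$\hat P_n(U_{s_j})\ge\varepsilon^{3/4}/2-1.1\varepsilon>2\varepsilon^2+1.1\varepsilon\ge\hat P_n(U_{-s_j}).$$

Suppose that $\hat P$ has atoms $g_k$ with weights $w_k$, $k\le N$. The sign of $\hat P_n(U_1)-\hat P_n(U_{-1})$ is then a function $\psi$ of the kind in Lemma 1, with $c_k=w_k\{1_{U_1}(g_k)-1_{U_{-1}}(g_k)\}$. We have just shown that it equals $s_j$ on the event in question. Hence

$$\Pr\nolimits_P\{\pi(\hat P_n,P_n)\le\varepsilon\}\le\varepsilon^{1/4}+\max_j\Pr\nolimits_{f_j}(E_j^c)+0.6\le2/3.\qquad\square$$

**PROOF OF PROPOSITION 3.** The hypotheses imply that $\int h=0$ and that $|h|\le f/2$ for $f\in Z_0$. Changing the sign of $h$ if necessary, choose $A=[0,t_0]$ with $H=\int_Ah>0$. For $f,g\in Z_0$ and $|t|\le1$,

$$|\sqrt{f+th}-\sqrt{g+th}|=\frac{|f-g|}{\sqrt{f+th}+\sqrt{g+th}}\ge\sqrt{2/3}\,|\sqrt f-\sqrt g|. \tag{5.3}$$

We apply Lemma 2 at each dyadic accuracy and then mix the resulting priors. Let $\varepsilon_q=2^{-q}$ and $M_q=\lfloor\exp\{c_0D(n_{\varepsilon_q})/4\}\rfloor$. Let $\mathcal Q$ be the set of $q\ge q_0$ with $M_q\ge\varepsilon_q^{-12}$, where $q_0$ is a large constant.

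For $q\in\mathcal Q$, the definition of $D$ supplies $M_q$ densities in $Z_0$ whose Hellinger separation $\delta$ satisfies $\log M_q\le c_0n_{\varepsilon_q}\delta^2/2$. At least $\varepsilon_qM_q/6$ of them have $f(A)$ within $\varepsilon_q/10$ of a common value. Add $t_qh$ to each of these, where $t_q\in[-1,1]$ is still to be chosen, and call the shifted common value $a_q$.

By (5.3), Lemma 2 applies to the shifted densities with accuracy $\varepsilon_q$. It gives a prior $P^{(q)}$ on $Z$ and a sample size $n(q)$, with $cn_{\varepsilon_q}\le n(q)\le n_{\varepsilon_q}$. At this sample size, every model with at most $M_q^{1/2}\le\varepsilon_q^5M_q/6$ atoms fails with probability at least $1/3$. On the support of $P^{(q)}$ we have $|\omega(A)-a_q|\le4\varepsilon_q$.

Fix $f_0\in Z_0$, and let $P^{(0)}$ be the law of $f_0+th$ for $t$ uniform on $[0,1/4]$. Under $P^{(0)}$, $\omega(A)$ is uniform on an interval $I$ of length $H/4$. Put $\xi_q=H/(4q^2)$. Choose the $t_q$ in increasing order of $q$, so that $a_q$ is at least $H/4$ from $I$ and at least $\xi_p$ from each earlier $a_p$. This is possible because $a_q$ can range over an interval of length $2H$, while the excluded set has length at most $3H/4+2\sum_p\xi_p<2H$.

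For $q_0$ large we have $4\varepsilon_q\le\xi_q/4$. Thus $|\omega(A)-a_q|$ is at most $\xi_q/4$ on the support of $P^{(q)}$, and at least $3\xi_q/4$ on the supports of all the other components. Let $P$ give weight $q^{-2}$ to $P^{(q)}$ for each $q\in\mathcal Q$, and the remaining weight, which is at least $1/2$, to $P^{(0)}$. Given a small $\varepsilon$, choose $q$ with $\varepsilon_q/4<\varepsilon\le\varepsilon_q/2$.

Suppose first that $q\in\mathcal Q$, and take $n=n(q)$. By Hoeffding's inequality, the test $|F_n(A)-a_q|\le\xi_q/2$ decides whether $\omega$ came from $P^{(q)}$ with error probability at most $2\exp(-n\xi_q^2/8)\le\varepsilon_q^2/2$. Let $z$ be the posterior probability of this component. The Bayes test does at least as well, so

$$E\{z(1-z)\}\le E\min(z,1-z)\le\varepsilon_q^2/2.$$

The left side is the expectation of $1-z$ times the indicator of the component. By Markov's inequality, the probability that $\omega$ comes from $P^{(q)}$ and $1-z>\varepsilon_q/2$ is at most $\varepsilon_q$. Also $\pi(P_n,P_n^{(q)})\le1-z$. Every $\hat P$ with at most $M_q^{1/2}$ atoms therefore satisfies

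$$\Pr\nolimits_P\{\pi(\hat P_n,P_n)>\varepsilon_q/2\}\ge q^{-2}/3-\varepsilon_q>\varepsilon.$$

Since $D(\lambda n)\le\lambda D(n)$ for $\lambda\ge1$, and $M_q\ge\varepsilon_q^{-12}$, we have $\frac12\log M_q\ge c\{D(n_\varepsilon)+\log(1/\varepsilon)\}$. This is the required bound.

Suppose finally that $q\notin\mathcal Q$. Then $D(n_\varepsilon)\le C\log(1/\varepsilon)$, and we take $n=0$. If $\hat P$ has $N$ atoms and $\pi(\hat P,P)\le\varepsilon$, the balls of radius $2\varepsilon$ about the atoms carry $P^{(0)}$-mass at least $1-4\varepsilon$. Each ball carries at most $16\varepsilon/H$. Hence $N\ge H/(32\varepsilon)$, and the required bound follows in this case too. □
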